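# Reciprocal efficiencies: a short proof of the MultiMatch abundance theorem

Claude

*Autonomous unpublished manuscript*

**The colocalization method MultiMatch corrects counts of particle chains for incomplete labeling. Its main theorem gives an unbiased estimator of the true abundances and an asymptotic confidence ellipsoid, assuming that particles are detected independently with known, positive probabilities. We give a short proof for any fixed number of color channels. Unbiasedness follows from the expectation of a single product, without tabulating detection probabilities or inverting a matrix. When all chain types have positive limiting proportions, one argument gives the chi-square limit for both regular and singular covariance matrices. We also determine the degrees of freedom. If all efficiencies are below one, we show that the limit holds as soon as the number of full-length chains tends to infinity.**

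In multi-color microscopy, a chain of three particles A, B and C is recorded as a triplet only if all three are detected. Otherwise it appears as a pair, as one or two singlets, or not at all. Naas et al.[1] correct for this loss in their Theorem 2, the only theorem of their article. Part 1 gives a matrix that turns the observed counts into unbiased abundance estimates. Part 2 gives a confidence ellipsoid through a chi-square limit.

Their proof is the only one we know of. It lists the probabilities of eight detection patterns for each of six chain types, merges the patterns into observable counts and inverts the resulting matrix. It then standardizes an eight-dimensional normal limit and transfers it to six dimensions.

Related problems have a long history. Weighting an observation by its reciprocal detection probability is the principle of Horvitz and Thompson[2]. Frank[3] used it to count the components of a graph from a sample of its vertices, and Klusowski and Wu[4] extended his estimators to chordal graphs. This is the closest earlier setting, since a sample of chains is a disjoint union of paths. Undoing losses by passing to the reciprocal efficiency is also familiar from photodetection[5] and lossy population recovery[6,7]. The fact that a multilinear polynomial commutes with expectation over independent coordinates underlies Owen's multilinear extension[8]. Andrews[9] studied quadratic forms in estimated pseudoinverses and the role of the estimated rank.

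None of these ideas is ours. Our observation is that the estimator of Naas et al. is the indicator polynomial of a chain type, evaluated at reweighted detections and summed over chains. With this description, the whole proof can be carried out without enumerating detection patterns.

## Results

### The estimator as a sum of products

Describe a chain by $z=(z_A,z_B,z_C)\in\{0,1\}^3$, which records the particles it contains. The product
$$(1-z_A)\,z_B\,(1-z_C)$$
equals one for a B singlet and zero otherwise. If $Z_i$ indicates detection and $s_i$ is the labeling efficiency, then $Z_i/s_i$ has mean $z_i$. By independence,
$$\Big(1-\frac{Z_A}{s_A}\Big)\frac{Z_B}{s_B}\Big(1-\frac{Z_C}{s_C}\Big)$$
is an unbiased estimate of that indicator. It vanishes if B is not detected, and otherwise depends only on the observed structure containing B. Its values on the observed structures form row B of the matrix in ref. 1. Every other row arises in the same way (Theorem 1, Part 1, "Methods" section).

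### Confidence ellipsoids

All fluctuations of the counts lie in one subspace that depends only on the efficiencies. The range of the estimated covariance matrix lies in the same subspace. If all chain types have positive limiting proportions, the limiting covariance is positive definite there. The central limit theorem and continuity of matrix inversion then give the chi-square limit, whether or not the full matrix is singular (Theorem 1, Part 2).

### Degrees of freedom and absent chain types

Proposition 2 contains two additions, neither of which is needed for Theorem 1. First, the number of degrees of freedom is the number of chain types that contain an imperfectly labeled channel. Second, if all channels are imperfectly labeled, it suffices that the number of full-length chains tends to infinity. The other types may be rare, dominant or absent. Absent types occur in Setting 3 and Scenarios I and II of ref. 1, but are excluded by the assumption of positive proportions.

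## Discussion

For unbiasedness, one product replaces the six probability vectors, the merging matrix and the matrix inversion in Eqs. (17)–(28) of ref. 1. The length of the argument does not depend on the number of channels.

For the limit law we rely on the central limit theorem and Slutsky's lemma, as Naas et al. do. We need neither their eight-dimensional covariance matrix nor its inverse square root. This also settles two points in their proof. Their Eqs. (33)–(34) suppose that matrix to be invertible, although it always annihilates the all-ones vector. Their pseudoinverse case is asserted without showing that the estimated rank stabilizes. Working in the fixed subspace avoids the first issue and resolves the second.

Limitations: As in ref. 1, the efficiencies are fixed and known, detections are independent, and particles from different chains are assumed not to be matched to each other. The coverage statements are asymptotic. The network flow formulation of the matching step (Proposition 1 of ref. 1) is a separate result, which we neither use nor reprove.

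## Methods

### Detection model

Fix $k\ge1$ channels and efficiencies $s_1,\dots,s_k\in(0,1]$. A *chain type* is a nonempty interval of $[k]=\{1,\dots,k\}$. The letters $I,J,K$ denote types, of which there are $d=k(k+1)/2$. We write $\partial I$ for the set of channels outside $I$ that are adjacent to $I$.

**Definition 1.** (Observed abundances). A sample consists of $N$ chains, $n_J$ of which have type $J$. Chain $c$, of type $J_c$, has a detection vector $\boldsymbol Z_c\in\{0,1\}^k$ with $Z_{c,i}\sim\mathrm{Ber}(s_i)$ for $i\in J_c$ and $Z_{c,i}=0$ otherwise. All $Z_{c,i}$ are independent. A *run* of $\boldsymbol Z_c$ is a maximal interval of ones. The observed abundance $W_K$ is the number of chains that have $K$ as a run.

Let $\boldsymbol Y_J\in\mathbb R^d$ be the contribution to $\boldsymbol W=(W_K)_K$ of a single chain of type $J$. Let $M$ be the $d\times d$ matrix with columns $\mathbb E\boldsymbol Y_J$, and put
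$$\Gamma(\boldsymbol x)=\sum_J x_J\operatorname{Cov}(\boldsymbol Y_J),\qquad \boldsymbol x\in\mathbb R^d.\tag{1}$$
Then $\boldsymbol W$ has mean $M\boldsymbol n$ and covariance $\Gamma(\boldsymbol n)$.

For $k=3$ this is the model of ref. 1. In particular, a triplet that loses B yields an A singlet and a C singlet. Naas et al. encode the detection pattern of a chain as a unit vector in $\mathbb R^8$, which their matrix $\Theta$ maps to $\boldsymbol Y_J$. In their notation, therefore, $M=\Theta\mu$ and $\Gamma(\boldsymbol x)=\Theta\Sigma(\boldsymbol x)\Theta^T$.

### Unbiasedness and chi-square limit

**Definition 2.** (Estimator). Let $\hat{\boldsymbol n}=Q\boldsymbol W$, where
$$Q_{IK}=\prod_{i\in I}\frac1{s_i}\prod_{i\in\partial I\cap K}\Big(1-\frac1{s_i}\Big)\quad\text{if } I\subseteq K,\qquad Q_{IK}=0\quad\text{otherwise}.\tag{2}$$
With $^+$ denoting the Moore–Penrose pseudoinverse, let
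$$\Xi=(\hat{\boldsymbol n}-\boldsymbol n)^TM^T\,\Gamma(\hat{\boldsymbol n})^+M(\hat{\boldsymbol n}-\boldsymbol n),\qquad \hat r=\operatorname{rank}\Gamma(\hat{\boldsymbol n}).\tag{3}$$

For $k=3$ and the order ABC, AB, BC, A, B, C, Eq. (2) reads
$$Q=\begin{bmatrix}
\frac1{s_As_Bs_C}&0&0&0&0&0\\
\frac{s_C-1}{s_As_Bs_C}&\frac1{s_As_B}&0&0&0&0\\
\frac{s_A-1}{s_As_Bs_C}&0&\frac1{s_Bs_C}&0&0&0\\
\frac{s_B-1}{s_As_B}&\frac{s_B-1}{s_As_B}&0&\frac1{s_A}&0&0\\
\frac{(s_A-1)(s_C-1)}{s_As_Bs_C}&\frac{s_A-1}{s_As_B}&\frac{s_C-1}{s_Bs_C}&0&\frac1{s_B}&0\\
\frac{s_B-1}{s_Bs_C}&0&\frac{s_B-1}{s_Bs_C}&0&0&\frac1{s_C}
\end{bmatrix}.$$
Thus $\hat{\boldsymbol n}$ and $\Xi$ are the quantities in Eqs. (14) and (16) of ref. 1. We write $\chi^2_{r,\alpha}$ for the upper $\alpha$-quantile of $\chi^2_r$, and $\chi^2_0$ for the point mass at zero.

**Theorem 1.** (Theorem 2 of ref. 1, for $k$ channels). Assume the model of Definition 1.

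*Part 1:* $\mathbb E\hat{\boldsymbol n}=\boldsymbol n$, and $Q=M^{-1}$.

*Part 2:* Let $N\to\infty$ with $n_J/N\to f_J>0$ for every $J$. There is an integer $r\le d$, depending only on the efficiencies, such that $\hat r\le r$ always and
$$P(\hat r=r)\to1,\qquad \Xi\xrightarrow{\mathcal D}\chi^2_r.\tag{4}$$
In particular, $r=d$ if $\Gamma(\hat{\boldsymbol n})$ is invertible for some outcome. If some $s_i<1$, then for every $\alpha\in(0,1)$,
$$P\big(\Xi\le\chi^2_{\hat r,\alpha}\big)\to1-\alpha.\tag{5}$$

**Proof.** *Part 1:* Put
$$\varphi_I(\boldsymbol z)=\prod_{i\in I}z_i\prod_{i\in\partial I}(1-z_i),$$
and let $\boldsymbol Z_c/\boldsymbol s$ be the entrywise quotient. The value $\varphi_I(\boldsymbol Z_c/\boldsymbol s)$ is zero unless $I$ lies in a run $K$ of $\boldsymbol Z_c$. In that case the detected neighbors of $I$ are exactly those in $K$, so the value is $Q_{IK}$. Summing over chains gives
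$$\hat n_I=\sum_c\varphi_I(\boldsymbol Z_c/\boldsymbol s).\tag{6}$$
The factors of each summand are independent, and the mean of $\boldsymbol Z_c/\boldsymbol s$ is the indicator vector $\boldsymbol 1_{J_c}$. Hence
$$\mathbb E\hat n_I=\sum_c\varphi_I(\boldsymbol 1_{J_c})=n_I,$$
because the only interval that contains $I$ and none of its neighbors is $I$ itself. So $QM\boldsymbol n=\boldsymbol n$ for every $\boldsymbol n$, and $Q=M^{-1}$.

*Part 2:* Put $\boldsymbol G_N=(\boldsymbol W-M\boldsymbol n)/\sqrt N$. Since $M\hat{\boldsymbol n}=\boldsymbol W$ and $\Gamma$ is linear,
$$\Xi=\boldsymbol G_N^T\,\Gamma(\hat{\boldsymbol n}/N)^+\boldsymbol G_N.\tag{7}$$
The central limit theorem for i.i.d. bounded vectors, applied to each of the $d$ independent groups of chains, gives $\boldsymbol G_N\xrightarrow{\mathcal D}\boldsymbol G\sim\mathcal N(\boldsymbol 0,\Gamma(\boldsymbol f))$. Consequently $\hat{\boldsymbol n}/N=\boldsymbol n/N+Q\boldsymbol G_N/\sqrt N\to\boldsymbol f$ in probability.

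Let $H$ be the span of all values taken with positive probability by the vectors $\boldsymbol Y_J-\mathbb E\boldsymbol Y_J$, and let $r=\dim H$. In an orthonormal basis that starts with a basis of $H$, the vector $\boldsymbol G_N$ and all matrices $\Gamma(\boldsymbol x)$ vanish outside the first $r$ coordinates. Delete the other coordinates. This changes neither (7) nor $\hat r$, so $\hat r\le r$. The remaining $r\times r$ matrix $\Gamma(\boldsymbol f)$ is positive definite, because
$$\boldsymbol u^T\Gamma(\boldsymbol f)\boldsymbol u=\sum_Jf_J\,\mathbb E\langle\boldsymbol u,\boldsymbol Y_J-\mathbb E\boldsymbol Y_J\rangle^2$$
vanishes only for $\boldsymbol u\perp H$. For $\boldsymbol x$ near $\boldsymbol f$, the matrix $\Gamma(\boldsymbol x)$ is therefore invertible, and its inverse is continuous in $\boldsymbol x$. Hence $P(\hat r=r)\to1$, and Slutsky's lemma with the continuous mapping theorem[10] gives
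$$\Xi\xrightarrow{\mathcal D}\boldsymbol G^T\Gamma(\boldsymbol f)^{-1}\boldsymbol G\sim\chi^2_r.$$
If $s_i<1$, then $\boldsymbol Y_{\{i\}}$ is not constant, so $r\ge1$. The limit law is then continuous, and (5) follows. □

**Remark.** For $k=3$ we have $d=6$, and (4) is Eq. (39) of ref. 1 together with its pseudoinverse version. Naas et al. state the coverage in their Eq. (15) as "$\le1-\alpha$" for $\boldsymbol n\to\infty$. We read their quantile as the upper one, as a confidence ellipsoid requires. Then (5) gives their bound with equality in the limit. The exclusion of perfect labeling from (5) is necessary: if all $s_i=1$, then $\hat{\boldsymbol n}=\boldsymbol n$ and the coverage is one.

### Rank formula and unbalanced abundances

The proof of the theorem is complete. For the two additions, write $s_I=\prod_{i\in I}s_i$.

**Proposition 2.** Assume the model of Definition 1.

*Part 1:* The integer $r$ is the number of types $I$ with $s_I<1$.

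*Part 2:* If all $s_i<1$, then (4) and (5) hold with $r=d$ along every sequence of abundance vectors with $n_{[k]}\to\infty$.

**Proof.** Define $L$ by $(L\boldsymbol x)_I=\sum_{K\supseteq I}x_K$. With types ordered by length, $L$ is triangular with unit diagonal, so it is invertible. Put $\boldsymbol m=L\boldsymbol n$ and $\boldsymbol V=L\boldsymbol W$. Then $V_I$ counts the chains in which all of $I$ is detected:
$$V_I=\sum_c\prod_{i\in I}Z_{c,i}\sim\mathrm{Bin}(m_I,s_I).\tag{8}$$
Let $\zeta_i\sim\mathrm{Ber}(s_i)$ be independent and let $\zeta_I=\prod_{i\in I}\zeta_i$. Applying (8) to single chains gives
$$\boldsymbol a^TL\Gamma(\boldsymbol x)L^T\boldsymbol a=\sum_Jx_J\,v_J(\boldsymbol a),\qquad v_J(\boldsymbol a)=\operatorname{Var}\Big(\sum_{I\subseteq J}a_I\zeta_I\Big).\tag{9}$$

*Part 1:* By the proof of Theorem 1, $r$ is the rank of the form (9) for any entrywise positive $\boldsymbol x$. The form vanishes at $\boldsymbol a$ if $a_I=0$ whenever $s_I<1$. For any other $\boldsymbol a$, take an inclusion-minimal $J$ with $s_J<1$ and $a_J\ne0$. Then $v_J(\boldsymbol a)=a_J^2s_J(1-s_J)>0$. So the kernel has codimension $\#\{I:s_I<1\}$.

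*Part 2:* Now $(\zeta_i)$ takes every value in $\{0,1\}^k$ with positive probability. Distinct multilinear monomials, including the constant one, are linearly independent on this cube. Hence $v_{[k]}(\boldsymbol a)\ge\lambda\|\boldsymbol a\|^2$ for some $\lambda>0$. Setting the entries with $I\not\subseteq J$ to zero gives $v_J(\boldsymbol a)\ge\lambda\sum_{I\subseteq J}a_I^2$. Thus, at $\boldsymbol x=\boldsymbol n$, the form (9) is at least $\lambda\sum_Im_Ia_I^2$. With
$$T=\operatorname{diag}(m_I^{-1/2})\,L,\qquad R=T\Gamma(\boldsymbol n)T^T,\qquad\hat R=T\Gamma(\hat{\boldsymbol n})T^T,$$
this says that all eigenvalues of $R$ are at least $\lambda$.

By (9), the $(I,K)$ entry of $L\Gamma(\boldsymbol x)L^T$ is zero if $I$ and $K$ are disjoint. Otherwise $I\cup K$ is a type, and the entry is $(L\boldsymbol x)_{I\cup K}\operatorname{Cov}(\zeta_I,\zeta_K)$. Since $m_{I\cup K}\le\min(m_I,m_K)$, we get $|R_{IK}|\le1$.

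Taking means in (8) gives $(LM\boldsymbol x)_I=s_I(L\boldsymbol x)_I$ for all abundance vectors $\boldsymbol x$, and by linearity for all $\boldsymbol x$. So $(L\hat{\boldsymbol n})_I=V_I/s_I$, and for overlapping $I$ and $K$,
$$\hat R_{IK}=R_{IK}\,\frac{V_{I\cup K}}{s_{I\cup K}\,m_{I\cup K}}.$$
Every $m_I$ is at least $n_{[k]}$, which tends to infinity. The law of large numbers in (8) therefore gives $\hat R-R\to0$ in probability.

Every subsequence has a further subsequence along which $R$ converges to a positive definite matrix $R_\infty$, and it suffices to prove (4) along the latter. The vector $\boldsymbol U=T(\boldsymbol W-M\boldsymbol n)$ has covariance $R$. By (8), it is a sum of independent centered vectors whose entries are bounded in absolute value by $n_{[k]}^{-1/2}$. By the Lindeberg–Feller theorem (ref. 10, Proposition 2.27), such sums are asymptotically normal when the bound tends to zero and the covariance converges. So $\boldsymbol U\xrightarrow{\mathcal D}\mathcal N(\boldsymbol 0,R_\infty)$.

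With probability tending to one, $\hat R$ is invertible, and then $\hat r=d$ and $\Xi=\boldsymbol U^T\hat R^{-1}\boldsymbol U$. Slutsky's lemma gives (4), and (5) follows. □
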